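# Separately Applied Scoring Rules Can Be Strongly Arbitrage-Free

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neyman and Roughgarden showed that a group of experts can be paid for their forecasts so that honesty is strictly optimal for each expert and no coalition can make a riskless profit by misreporting. Their payments tie each expert's reward to everyone else's report, and they let a coalition change its reports at no cost as long as it preserves their average. We strengthen their theorem for every number of experts and outcomes. Each expert can be paid by a scoring rule that sees only that expert's report, in such a way that *every* misreport by *every* coalition strictly lowers the coalition's total reward under some outcome. The loss is polynomial in the size of the misreport, with an exponent that is optimal up to a constant factor. Under any prior on beliefs, the rules can also be chosen to exclude expected arbitrage with probability $1-\epsilon$. Variants give a budget-balanced arbitrage-free mechanism, and a single strictly proper scoring rule that is arbitrage-free when used for all of the experts.

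## 1. Introduction

A principal who wants an expert's probability for an event can pay the expert as a function of the stated probability and the outcome. Such a payment is a *scoring rule*. It is *strictly proper* if the truth is the only report that maximizes the expert's expected reward. The usual example is Brier's quadratic rule [Bri50], which pays $1-2(1-p)^2$ to an expert who gave probability $p$ to the realized outcome of a binary event.

With several experts, individual honesty is no longer enough. Suppose that two forecasters put the chance of frost at 30% and 70%. Under the quadratic rule, their honest reports earn a total of $0.84$ whatever the weather. If both report 50%, they earn a total of $1$. Chun and Shachter [CS11] called such a riskless gain *arbitrage*, and asked whether a strictly proper mechanism can avoid it. Neyman and Roughgarden [NR22] showed that one can, by subtracting from each expert's quadratic score a term that depends on the average of the other reports.

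Their solution has three limitations.

First, it removes the profit from collusion but often leaves collusion free. A coalition's total reward depends only on its average report, so our two forecasters lose nothing as a pair by both reporting 50%. The principal may then never learn that they disagree.

Second, an expert's pay depends heavily on what the others say. This has been regarded as unavoidable, on the grounds that every strictly proper scoring rule admits arbitrage [NR22, §1].

Third, with three or more experts the mechanism admits *expected arbitrage*: a misreport that every member of the coalition expects to be profitable. This happens even when all of the experts agree [NR22, §5].

We remove the first two limitations, and we remove the third outside an event of arbitrarily small probability. Our main result, Theorem 4.1, gives each of $m$ experts an explicit scoring rule. If a coalition moves its reports by a distance $d$, then under some outcome it loses at least a constant times $d^{16m}$. Unless the members' beliefs fall in a small exceptional set, one of them also expects a loss of that size. Theorem 4.4 shows that arbitrage can be excluded even when all of the experts are paid by the same rule.

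Our rules are discontinuous, and they penalize small misreports far less than the quadratic rule does. Section 5 shows that the guarantee forces both features. Any mechanism under which every misreport is costly is discontinuous, and no mechanism achieves an exponent below $m$. A principal who wants quadratic incentives can keep them up to an arbitrarily small additive error and still make every misreport costly (Corollary 4.6).

## 2. Related Work

French [Fre85] noticed that concave scoring rules reward collusion. Chun and Shachter proved that strictly proper scoring rules for a binary event admit arbitrage [CS11, Theorem 1]. They work with rules generated by a continuously differentiable convex function, and their proof applies the intermediate value theorem to its derivative. Theorem 4.4 shows that for a fixed number of experts this smoothness cannot be dropped.

Freeman et al. [FPPW20] gave a strictly proper arbitrage-free mechanism for reports bounded away from $0$ and $1$. They also gave arbitrage-free mechanisms under a weaker form of properness. The closest work to ours is that of Neyman and Roughgarden [NR22], who removed both restrictions and posed the question of expected arbitrage. We state their theorem in Section 3.

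In response to that question, Edwards [Edw24] proposed paying each expert their quadratic score minus that of a random peer, chosen after the reports are collected. Averaged over the choice of peers, a coalition $C$ receives $\frac{m-|C|}{m-1}$ times its total quadratic score, plus a term it cannot affect. So for $m\ge3$, two experts who disagree still gain in expectation by reporting their average. In our results, any random choice is made and announced before the experts report.

Our building blocks are standard. Proper scoring rules can be assembled from bets at fixed prices [Sav71, Sch89], and scoring cumulative probabilities is the idea of the ranked probability score [Eps69]. Randomly shifted grids were used by Goldberg and Hartline [GH05] to obtain auctions that resist collusion with high probability. Our budget-balancing step is that of Kilgour and Gerchak [KG04]. What we add is an arrangement of the stakes under which the largest bet that a coalition alters outweighs all of the others.

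## 3. Preliminaries

There are $m\ge2$ experts and $n\ge2$ outcomes. Beliefs and reports lie in the probability simplex $\Delta_n$. A *profile* is a tuple $\mathbf P=(\mathbf p_1,\dots,\mathbf p_m)\in(\Delta_n)^m$. For $\mathbf p\in\Delta_n$ and $a\in[n-1]$, let $F_a(\mathbf p)=p_1+\dots+p_a$. We measure misreports by
$$d(\mathbf p,\mathbf q)=\max_a|F_a(\mathbf p)-F_a(\mathbf q)|,\qquad d(\mathbf P,\mathbf Q)=\max_i d(\mathbf p_i,\mathbf q_i).$$
Both are metrics with values in $[0,1]$.

**Scoring rules.** A scoring rule is a function $s:\Delta_n\times[n]\to\mathbb R$. We write $s(\mathbf p)$ for the vector $(s(\mathbf p;j))_{j\in[n]}$, so that $\mathbf b\cdot s(\mathbf p)$ is the expected reward for report $\mathbf p$ under belief $\mathbf b$. The rule is *proper* if $\mathbf p\cdot(s(\mathbf p)-s(\mathbf q))\ge0$ for all $\mathbf p\ne\mathbf q$, and *strictly proper* if the inequality is always strict. The quadratic rule is $s_{\rm quad}(\mathbf p;j)=2p_j-\|\mathbf p\|_2^2$.

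**Contract functions.** A contract function $\Pi$ pays expert $i$ the amount $\Pi_i(\mathbf P;j)\in\mathbb R$ when the reports are $\mathbf P$ and the outcome is $j$. It is (strictly) proper if fixing the other experts' reports always leaves expert $i$ with a (strictly) proper scoring rule. We call $\Pi$ *separate* if $\Pi_i(\mathbf P;j)=s_i(\mathbf p_i;j)$ for some scoring rules $s_1,\dots,s_m$.

A *deviation* from $\mathbf P$ consists of a coalition $C\subseteq[m]$ and a profile $\mathbf Q\ne\mathbf P$ that agrees with $\mathbf P$ outside $C$. Its *gain* is the vector $\mathbf g\in\mathbb R^n$ given by
$$g_j=\sum_{i\in C}\big(\Pi_i(\mathbf Q;j)-\Pi_i(\mathbf P;j)\big).$$
Following [FPPW20, NR22], the deviation is an *arbitrage* if $g_j\ge0$ for all $j$, with at least one strict inequality. It is an *expected arbitrage* if $\mathbf p_i\cdot\mathbf g\ge0$ for all $i\in C$, with at least one strict inequality. A contract function with no arbitrage is *arbitrage-free*.

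**Theorem 3.1** ([NR22]). *Let $\overline{\mathbf p}_{-i}$ be the average report of the experts other than $i$. If $\alpha<0$ or $\alpha\ge2(m-1)^2n$, then*
$$\Pi^{\rm NR}_i(\mathbf P;j)=s_{\rm quad}(\mathbf p_i;j)-(m-1)^2s_{\rm quad}(\overline{\mathbf p}_{-i};j)+\alpha\,\overline p_{-i,j}$$
*is strictly proper and arbitrage-free.*

Arbitrage-freeness allows deviations with $\mathbf g=\mathbf 0$. The following notion does not.

**Definition 3.2.** A contract function is *strongly arbitrage-free* if every deviation has $g_j<0$ for some outcome $j$.

Our question is: **Can a strictly proper contract function be strongly arbitrage-free, and can it be separate as well?**

A small example suggests how to proceed. Consider tickets that pay $1$ in case of frost. Offer one expert a lot of $100$ tickets at price $0.4$ each, and offer a second expert one ticket at price $0.7$. An expert buys if their report exceeds the price. If the first expert's decision changes, then under one of the outcomes the pair loses at least $40$ on that bet, which the second expert cannot make up. If only the second expert's decision changes, then the pair again loses under one of the outcomes.

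This scheme is not strictly proper, because many misreports change neither decision. We need infinitely many prices for each expert, and we need to keep control of the stakes as the prices become dense.

## 4. A Class of Separate, Strongly Arbitrage-Free Contract Functions

Fix an integer $N\ge4n$ and a shift $\tau\in[\frac14,\frac34]$. For each *level* $t=0,1,2,\dots$, let
$$N_t=N^{2^t},\qquad R_t=\Big\{\frac{k+\tau}{N_t}:k=0,\dots,N_t-1\Big\}.$$
For each $a\in[n-1]$ and each price $r\in R_t$, an expert's report chooses between the sure amount $r$ and a ticket that pays $1$ if the outcome is at most $a$. Averaging over these choices gives the scoring rule
$$B_t(\mathbf p;j)=\frac1{(n-1)N_t}\sum_{a=1}^{n-1}\sum_{r\in R_t}\begin{cases}\mathbf 1[j\le a]&\text{if }F_a(\mathbf p)>r,\\ r&\text{otherwise,}\end{cases}$$
which takes values in $[0,1]$.

Call $\mathbf p$ *$t$-clear* if $|F_a(\mathbf p)-r|\ge N_t^{-2}$ for all $a\in[n-1]$ and $r\in R_t$. Let $K_\tau$ be the set of distributions that are $t$-clear for every $t$.

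**Theorem 4.1.** *Let $\Pi$ be the separate contract function with scoring rules*
$$s_i=\sum_{t\ge0}w_{t,i}B_t,\qquad w_{t,i}=\tfrac12N^{4m}N_t^{-4(m+i-1)},$$
*and let $c=N^{-4m}$. The rewards are nonnegative and sum to at most $1$, and the following hold.*

*(a) $\Pi$ is strictly proper. For all $i,\mathbf p,\mathbf q$, we have $\mathbf p\cdot(s_i(\mathbf p)-s_i(\mathbf q))\ge c\,d(\mathbf p,\mathbf q)^{16m}$.*

*(b) $\Pi$ is strongly arbitrage-free. Every deviation has $g_j\le-c\,d(\mathbf P,\mathbf Q)^{16m}$ for some $j$.*

*(c) If $\mathbf p_i\in K_\tau$ for all $i\in C$, then every deviation from $\mathbf P$ by $C$ has $\mathbf p_i\cdot\mathbf g\le-c\,d(\mathbf P,\mathbf Q)^{16m}$ for some $i\in C$.*

*(d) $K_\tau$ contains every distribution whose coordinates are multiples of $1/N$. If $\tau$ is uniform on $[\frac14,\frac34]$, then each fixed $\mathbf p\in\Delta_n$ lies in $K_\tau$ with probability at least $1-8n/N$.*

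Parts (a) and (b) hold for every shift and every profile. To interpret (c) and (d), let $\epsilon\in(0,1)$ and take $N\ge8mn/\epsilon$. Whatever the experts believe, with probability at least $1-\epsilon$ over the shift, no coalition has an expected arbitrage, even after seeing the shift. By Fubini's theorem, for any prior on profiles there is also a fixed shift that excludes expected arbitrage with prior probability at least $1-\epsilon$. And if beliefs are whole percentages and $N$ is a multiple of $100$, then every shift excludes it, although the experts may report arbitrary real probabilities.

The construction has two ingredients. The prices become dense, so every misreport changes some decision. The weights fall quickly as we run through the experts at one level and then move to the next, so the first changed term outweighs all later ones. That term belongs to a single expert, and one expert alone cannot profit from a proper scoring rule.

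*Proof of Theorem 4.1.* For $a\in[n-1]$ and $r\in R_t$, say that $(a,r)$ *separates* $\mathbf p$ and $\mathbf q$ if exactly one of $F_a(\mathbf p)$ and $F_a(\mathbf q)$ exceeds $r$. Write $\mathbf p\sim_t\mathbf q$ if no pair at level $t$ separates them. In that case $B_t(\mathbf p)=B_t(\mathbf q)$. The following facts are checked in Appendix A.

**Lemma 4.2.** *Let $\mathbf p,\mathbf q\in\Delta_n$.*

*(i) If $\mathbf b\sim_t\mathbf p$, then*
$$\mathbf b\cdot(B_t(\mathbf p)-B_t(\mathbf q))=\frac1{(n-1)N_t}\sum_{(a,r)}|F_a(\mathbf b)-r|,$$
*where the sum is over the pairs at level $t$ that separate $\mathbf p$ and $\mathbf q$.*

*(ii) For every $t$ there is a $t$-clear $\mathbf b\in\Delta_n$ with $\mathbf b\sim_t\mathbf p$.*

*(iii) If $d=d(\mathbf p,\mathbf q)>0$, then at some level $t$ with $N_t\le N/d^2$, some pair $(a,r)$ separates $\mathbf p$ and $\mathbf q$ and satisfies $|F_a(\mathbf p)-r|\ge N_t^{-2}$.*

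Order the indices $(t,i)$ lexicographically. The first weight is $w_{0,1}=\frac12$. The weight following $w_{t,i}$ is $N_t^{-4}w_{t,i}$; for $i=m$ this uses $N_{t+1}=N_t^2$. Each weight is therefore at most half of the one before it, and so
$$\sum_{(u,k)>(t,i)}w_{u,k}\le2N_t^{-4}w_{t,i}.\tag{1}$$
In particular, the weights sum to at most $1$, which gives the bound on the rewards.

We use two more inequalities. Since $N_t\ge4n$,
$$\frac{N_t^{-2}}{(n-1)N_t}\ge4N_t^{-4}.\tag{2}$$
Whenever $N_t\le N/d^2$,
$$2N_t^{-4}w_{t,i}=N^{4m}N_t^{-4(m+i)}\ge N^{4m}N_t^{-8m}\ge c\,d^{16m}.\tag{3}$$

For (a), let $\mathbf p\neq\mathbf q$ and apply Lemma 4.2(i) with $\mathbf b=\mathbf p$. Every level contributes a nonnegative amount to $\mathbf p\cdot(s_i(\mathbf p)-s_i(\mathbf q))$. By (2), the level supplied by Lemma 4.2(iii) contributes at least $4N_t^{-4}w_{t,i}$. Now (3) gives (a).

For (b) and (c), fix a deviation and let $d=d(\mathbf P,\mathbf Q)$. Let $(t,i)$ be the first index with $\mathbf p_i\not\sim_t\mathbf q_i$. Applying Lemma 4.2(iii) to an expert whose report moves by $d$ shows that this index exists and that $N_t\le N/d^2$. Also $i\in C$, because $\mathbf p_i\ne\mathbf q_i$.

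**Claim 4.3.** *If $\mathbf b\in\Delta_n$ is $t$-clear and $\mathbf b\sim_t\mathbf p_i$, then $\mathbf b\cdot\mathbf g\le-c\,d^{16m}$.*

*Proof of Claim 4.3.* The experts outside $C$ do not change their reports, so
$$\mathbf b\cdot\mathbf g=\sum_{u\ge0}\sum_{k\in[m]}w_{u,k}\;\mathbf b\cdot\big(B_u(\mathbf q_k)-B_u(\mathbf p_k)\big).$$
The terms before $(t,i)$ vanish. Some pair at level $t$ separates $\mathbf p_i$ and $\mathbf q_i$, and $\mathbf b$ is $t$-clear. By Lemma 4.2(i) and (2), the term $(t,i)$ is therefore at most $-4N_t^{-4}w_{t,i}$. Each later term is at most its weight, because $B_u$ takes values in $[0,1]$. By (1) and (3),
$$\mathbf b\cdot\mathbf g\le-4N_t^{-4}w_{t,i}+2N_t^{-4}w_{t,i}\le-c\,d^{16m}.\qquad\square$$

Lemma 4.2(ii) provides a distribution $\mathbf b$ to which the claim applies. Since $\min_jg_j\le\mathbf b\cdot\mathbf g$, this proves (b). If $\mathbf p_i\in K_\tau$, then we may take $\mathbf b=\mathbf p_i$, which proves (c).

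It remains to prove (d). A multiple of $1/N$ is a multiple of $1/N_t$, so its distance from $R_t$ is at least $1/(4N_t)\ge N_t^{-2}$. This gives the first statement.

Now fix $\mathbf p$, $t$ and $a$. If $F_a(\mathbf p)$ is within $N_t^{-2}$ of $R_t$, then $\tau$ is within $1/N_t$ of $N_tF_a(\mathbf p)$ modulo $1$. The density of $\tau$ is $2$, so this has probability at most $4/N_t$. Since $\sum_t1/N_t\le2/N$, a union bound over $t$ and $a$ completes the proof. $\square$

Theorem 4.1 gives different rules to different experts. Some asymmetry is needed for strong arbitrage-freeness, since experts who are paid by the same rule can swap reports at no cost. With a suitable common rule, such permutations are the only free misreports.

**Theorem 4.4.** *For all $m,n\ge2$ there is a bounded, strictly proper scoring rule $s$ with the following property. If all $m$ experts are paid by $s$, then every deviation either permutes the coalition's reports or has $g_j<0$ for some $j$. In particular, this contract function is arbitrage-free.*

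*Moreover, for each $\epsilon>0$ there is a distribution over such rules under which each fixed profile admits no expected arbitrage with probability at least $1-\epsilon$.*

The proof, in Appendix A, gives each bet its own scale and counts how many members of the coalition take it. We next derive two consequences of Theorem 4.1.

**Corollary 4.5.** *There is a strictly proper arbitrage-free contract function whose rewards always sum to zero. It satisfies (b) and (c) of Theorem 4.1 for every coalition $C\ne[m]$, with $c/(m-1)$ in place of $c$.*

*Proof.* Pay expert $i$ the amount $s_i(\mathbf p_i;j)-\frac1{m-1}\sum_{k\ne i}s_k(\mathbf p_k;j)$. These rewards sum to zero, and the subtracted term does not depend on $\mathbf p_i$. The gain of each deviation is $\frac{m-|C|}{m-1}$ times its gain under $\Pi$. $\square$

**Corollary 4.6.** *For every $\delta>0$ and every $\Pi^{\rm NR}$ in Theorem 3.1, some strictly proper, strongly arbitrage-free contract function differs from $\Pi^{\rm NR}$ by at most $\delta$ in every reward.*

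*Proof.* Take a finite set $G\subset\Delta_n$. Let $\widehat\Pi$ round each report to a nearest point of $G$ in Euclidean distance, with a fixed rule for ties, and then apply $\Pi^{\rm NR}$. By uniform continuity, we can choose $G$ so that no reward changes by more than $\delta/2$. The contract function $\widehat\Pi$ is proper, because $\mathbf b\cdot s_{\rm quad}(\mathbf x)=\|\mathbf b\|_2^2-\|\mathbf x-\mathbf b\|_2^2$.

There are only finitely many gain vectors under $\widehat\Pi$. By Theorem 3.1, there is thus a $\gamma>0$ such that each of them is zero or has a coordinate at most $-\gamma$. Let $0<\lambda<\min(\gamma,\delta/2)$, and consider the strictly proper contract function $\widehat\Pi+\lambda\Pi$. If a deviation has zero gain under $\widehat\Pi$, then Theorem 4.1(b) supplies a losing outcome. Otherwise some outcome has gain at most $-\gamma+\lambda<0$. $\square$

## 5. Limits on Further Improvement

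Discontinuity and an exponent linear in $m$ are necessary in Theorem 4.1(b), even for contract functions that are not separate.

**Proposition 5.1.** *No strongly arbitrage-free contract function is continuous in the reports. If, for some $c,\theta>0$, every deviation has $\min_jg_j\le-c\,d(\mathbf P,\mathbf Q)^\theta$, then $\theta\ge m$.*

*Proof.* Let $T_j(\mathbf P)=\sum_{i\in[m]}\Pi_i(\mathbf P;j)$, and define $\Phi:(\Delta_n)^m\to\mathbb R^{n-1}$ by $\Phi=(T_j-T_n)_{j<n}$. Let $\mathbf P\ne\mathbf Q$. The coalition $[m]$ can deviate in either direction, so $T(\mathbf Q)-T(\mathbf P)$ has both a negative and a positive coordinate. Hence $\Phi$ is injective. Its domain has dimension $m(n-1)>n-1$, so by invariance of domain it is not continuous.

Under the quantitative hypothesis, two coordinates of $T(\mathbf Q)-T(\mathbf P)$ differ by at least $2c\,d(\mathbf P,\mathbf Q)^\theta$. It follows that $\|\Phi(\mathbf Q)-\Phi(\mathbf P)\|_\infty\ge c\,d(\mathbf P,\mathbf Q)^\theta$. So $\Phi^{-1}$ is a $(1/\theta)$-Hölder map from a subset of $\mathbb R^{n-1}$ onto $(\Delta_n)^m$. Such a map multiplies Hausdorff dimension by at most $\theta$, which gives $m(n-1)\le\theta(n-1)$. $\square$

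For separate contract functions, the exponent in Theorem 4.1(a) also has the right order. This holds even if we ask only for ordinary arbitrage-freeness.

**Theorem 5.2.** *Let $n=2$. Suppose that the separate contract function with rules $s_1,\dots,s_m$ is arbitrage-free, and that for some $c,\theta>0$ we have $\mathbf p\cdot(s_i(\mathbf p)-s_i(\mathbf q))\ge c\,d(\mathbf p,\mathbf q)^\theta$ for all $i,\mathbf p,\mathbf q$. Then $\theta\ge m/20$.*

Finally, separate contract functions cannot do without an exceptional set of beliefs.

**Proposition 5.3.** *Let $n=2$. Every strictly proper separate contract function admits expected arbitrage on a nonempty open set of profiles.*

Both statements are proved in Appendix B.

## 6. Future Directions in Strong Arbitrage-Freeness

Neyman and Roughgarden asked for a strictly proper mechanism with no expected arbitrage at any profile. We do not settle that question. Theorem 4.1 makes the exceptional event as unlikely as desired, and Proposition 5.3 shows that separate contract functions cannot eliminate it.

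Our results also leave a question about individual incentives. Proposition 5.1 constrains the losses of a coalition, while Theorem 5.2 constrains those of an individual only under separate payments. Neither rules out an exact version of Corollary 4.6.

**Question 6.1.** For every $m$, is there a strongly arbitrage-free contract function under which an expert who alone misreports by a distance $d$ loses $\Omega(d^2)$ in expectation?

## A. Details Omitted from Section 4

*Proof of Lemma 4.2.* (i) Pairs that do not separate $\mathbf p$ and $\mathbf q$ contribute nothing. If $F_a(\mathbf p)>r\ge F_a(\mathbf q)$, then the corresponding summands differ by $\mathbf 1[j\le a]-r$. The expectation of this difference under $\mathbf b$ is $F_a(\mathbf b)-r$, which is positive because $\mathbf b\sim_t\mathbf p$. If $F_a(\mathbf p)\le r<F_a(\mathbf q)$, then the expectation is $r-F_a(\mathbf b)$, which is nonnegative for the same reason.

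(ii) Let $k_a$ be the number of prices in $R_t$ that are less than $F_a(\mathbf p)$. Then $0\le k_1\le\dots\le k_{n-1}\le N_t$, so there is a $\mathbf b\in\Delta_n$ with $F_a(\mathbf b)=k_a/N_t$ for all $a$. Exactly $k_a$ prices are less than $k_a/N_t$, so $\mathbf b\sim_t\mathbf p$. Every price is at distance at least $1/(4N_t)\ge N_t^{-2}$ from $k_a/N_t$, so $\mathbf b$ is $t$-clear.

(iii) Let $t$ be the least level with $N_t\ge2/d$. Either $N_t=N$ or $N_t=N_{t-1}^2<4/d^2$. In both cases $N_t\le N/d^2$.

Choose $a$ with $|F_a(\mathbf p)-F_a(\mathbf q)|=d$. The pair $(a,r)$ separates $\mathbf p$ and $\mathbf q$ exactly when $r\in[y,y+d)$, where $y$ is the smaller of $F_a(\mathbf p)$ and $F_a(\mathbf q)$. The half of this interval farther from $F_a(\mathbf p)$ is a half-open subinterval of $[0,1)$ of length $d/2\ge1/N_t$. It therefore contains some $r\in R_t$, and $|F_a(\mathbf p)-r|\ge d/2\ge N_t^{-2}$. $\square$

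*Proof of Theorem 4.4.* Fix $\epsilon>0$. Let $V$ be the open set of vectors in $(-1,1)^n$ that have both a positive and a negative coordinate. Draw $\mathbf v_1,\mathbf v_2,\dots$ independently and uniformly from $V$. Almost surely this sequence is dense in $V$, and we assume that it is. Define
$$\eta_\ell=\min\Big\{\frac{\epsilon\,2^{-\ell}}{2mn},\ \max_jv_{\ell,j},\ -\min_jv_{\ell,j}\Big\},\qquad u_1=1,\qquad u_{\ell+1}=\frac{\eta_\ell u_\ell}{4m}.$$
Since $0<\eta_\ell<1$, the weights $u_\ell$ decrease at least geometrically, and
$$m\sum_{\ell'>\ell}u_{\ell'}\le2mu_{\ell+1}=\tfrac12\eta_\ell u_\ell.\tag{4}$$
The scoring rule is the bounded function
$$s(\mathbf p)=\sum_{\ell\ge1}u_\ell\,\mathbf 1[\mathbf p\cdot\mathbf v_\ell>0]\,\mathbf v_\ell.$$

We will use a separation property, which is the finite case of the Cramér–Wold principle. Let $Z\subset\Delta_n$ be a finite set with at least two points, and let $\mathbf z$ be a vertex of its convex hull. Some affine function is positive at $\mathbf z$ and negative on the rest of $Z$. On $\Delta_n$ this function has the form $\mathbf x\mapsto\mathbf x\cdot\mathbf v$. Since it takes both signs, we may rescale it so that $\mathbf v\in V$. These conditions on $\mathbf v$ are open, so some $\mathbf v_\ell$ satisfies them.

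**Strict properness.** The quantity $\mathbf p\cdot(s(\mathbf p)-s(\mathbf q))$ is the sum of $u_\ell|\mathbf p\cdot\mathbf v_\ell|$ over those $\ell$ for which the indicators at $\mathbf p$ and $\mathbf q$ differ. If $\mathbf p\ne\mathbf q$, then the separation property gives an $\ell$ with $\mathbf p\cdot\mathbf v_\ell>0>\mathbf q\cdot\mathbf v_\ell$. So the sum is positive.

**Arbitrage.** A deviation has gain $\mathbf g=\sum_\ell u_\ell k_\ell\mathbf v_\ell$, where
$$k_\ell=\#\{i\in C:\mathbf q_i\cdot\mathbf v_\ell>0\}-\#\{i\in C:\mathbf p_i\cdot\mathbf v_\ell>0\}$$
is an integer of absolute value at most $m$. If the deviation permutes the coalition's reports, then $\mathbf g=\mathbf 0$.

Otherwise, let $Z$ be the set of points that have different multiplicities in $(\mathbf p_i)_{i\in C}$ and $(\mathbf q_i)_{i\in C}$. The two lists have the same length, so $|Z|\ge2$. The separation property gives an $\ell$ for which exactly one point of $Z$ has positive inner product with $\mathbf v_\ell$. For this $\ell$ we have $k_\ell\ne0$.

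From now on, let $\ell$ be the least index with $k_\ell\ne0$. By (4),
$$\|\mathbf g-u_\ell k_\ell\mathbf v_\ell\|_\infty\le\tfrac12\eta_\ell u_\ell.\tag{5}$$
Some coordinate of $k_\ell\mathbf v_\ell$ is at most $-\eta_\ell$, so the same coordinate of $\mathbf g$ is negative.

**Expected arbitrage.** Suppose that $|\mathbf p_i\cdot\mathbf v_{\ell'}|\ge\eta_{\ell'}$ for all $i\in[m]$ and all $\ell'$. A permutation has zero gain and is not an expected arbitrage, so consider any other deviation, with $\ell$ as above. If $k_\ell>0$, then some $i\in C$ has $\mathbf p_i\cdot\mathbf v_\ell\le0$. If $k_\ell<0$, then some $i\in C$ has $\mathbf p_i\cdot\mathbf v_\ell>0$. In either case $k_\ell\,\mathbf p_i\cdot\mathbf v_\ell\le-\eta_\ell$, and (5) gives $\mathbf p_i\cdot\mathbf g<0$.

It remains to bound the probability that the supposition fails. Every $\mathbf p\in\Delta_n$ has a coordinate $p_j\ge1/n$. For $\mathbf v$ uniform on $(-1,1)^n$, conditioning on the coordinates other than $j$ shows that $\Pr[|\mathbf p\cdot\mathbf v|<\beta]\le n\beta$. The set $V$ fills at least half of the cube, so for $\mathbf v$ uniform on $V$ this probability is at most $2n\beta$. Taking $\beta=\epsilon2^{-\ell'}/(2mn)$ and summing over $i$ and $\ell'$ gives a total of at most $\epsilon$. $\square$

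## B. Details Omitted from Section 5

In this appendix $n=2$, and we identify a distribution with its probability for outcome $1$. Let $s_i$ be strictly proper, and let $x_i(p)=s_i(p;1)-s_i(p;2)$.

A *move* of expert $i$ is a pair of reports $p<q$. The expected change in reward from replacing $p$ by $q$ is an affine function of the belief $b$. It is negative at $b=p$ and positive at $b=q$, so it equals
$$\sigma(b-\rho),\qquad\text{where }\sigma=x_i(q)-x_i(p)>0\text{ and }\rho\in(p,q).$$
We call $\sigma$ the *stake* of the move and $\rho$ its *price*. The expert makes the move *upward* by replacing $p$ by $q$, and *downward* by replacing $q$ by $p$. Setting $b=1$ and $b=0$ gives the changes in reward under the two outcomes. In particular, $x_i$ is strictly increasing, and $s_i$ is continuous wherever $x_i$ is.

The proof of Theorem 5.2 compares two estimates. The first says that moves with similar stakes cannot have widely spread prices.

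**Lemma B.1.** *Suppose that a strictly proper separate contract function is arbitrage-free, and let $h>0$. For each $i$, let $W_i$ be a finite set of prices of moves of expert $i$ with stakes in $[h,2h)$. Then $\sum_i\operatorname{diam}W_i\le5$, where the empty set has diameter $0$.*

*Proof.* Sort the experts with $W_i\ne\emptyset$ by the midpoint of $[\min W_i,\max W_i]$. If their number is odd, discard the middle one. Let $S$ be the set that remains. We may assume that $S$ is nonempty, since every $W_i$ has diameter at most $1$.

Choose $\rho_i=\min W_i$ for the lower half of $S$ and $\rho_i=\max W_i$ for the upper half. Let $\sigma_i\in[h,2h)$ be the stake of a corresponding move. For every real $\mu$,
$$\sum_{i\in S}|\rho_i-\mu|\ge\sum_{\text{upper}}\rho_i-\sum_{\text{lower}}\rho_i\ge\frac12\sum_{i\in S}\operatorname{diam}W_i.\tag{6}$$

Now sort $S$ by price. Let $D_k$ be the sum of the first $k$ stakes minus the sum of the others. As $k$ runs from $0$ to $|S|$, the number $D_k$ goes from negative to positive in steps smaller than $4h$. So $|D_k|\le2h$ for some $k$. Choose $\mu\in[0,1]$ so that the first $k$ prices are at most $\mu$ and the others are at least $\mu$.

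Let the first $k$ experts make their moves upward, and let the others in $S$ make theirs downward. Under the outcome corresponding to $b\in\{0,1\}$, the coalition $S$ gains
$$(b-\mu)D_k+\sum_{i\in S}\sigma_i|\rho_i-\mu|\ \ge\ h\Big(\sum_{i\in S}|\rho_i-\mu|-2\Big).$$
There is no arbitrage, so $\sum_{i\in S}|\rho_i-\mu|\le2$. By (6), the diameters for $S$ sum to at most $4$. The discarded expert contributes at most $1$. $\square$

The second estimate is a variant of Kraft's inequality. A *scale* is a number $h=2^k$ with $k\in\mathbb Z$. For a finite set $Z\subset\mathbb R$ and $z\in Z$, let $A_Z(z)$ be the number of scales $h$ such that $|z-z'|\in[h,2h)$ for some $z'\in Z$.

**Lemma B.2.** *For every nonempty finite $Z\subset\mathbb R$, the average of $A_Z$ over $Z$ is at least $\log_4|Z|$.*

*Proof.* By Jensen's inequality, it suffices to show that $\sum_{z\in Z}4^{-A_Z(z)}\le1$. We use induction on $|Z|$. The case $|Z|=1$ is immediate.

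Otherwise, let $D=\operatorname{diam}Z$, and partition $Z$ into at most four nonempty parts of diameter at most $D/4$. Each $z\in Z$ is at distance at least $D/2$ from an endpoint of $Z$. This distance does not share a scale with any distance inside a part. So $A_Z(z)\ge A_Y(z)+1$, where $Y$ is the part containing $z$. By induction, each part contributes at most $\frac14$ to the sum. $\square$

*Proof of Theorem 5.2.* Let $L$ be a large integer. Divide the grid $\{k/L^2:0\le k<L^2\}$ into $L$ blocks of $L$ consecutive points. Call a move *short* if both of its endpoints lie in one block.

An expert with belief $p$ who reports $q>p$ loses $\sigma(\rho-p)\le\sigma$ in expectation. So every short move has stake at least $cL^{-2\theta}$. Its stake is also at most $\max_i(x_i(1)-x_i(0))$. Let $H$ be the set of scales $h$ such that some expert has a short move with stake in $[h,2h)$. Then
$$|H|\le2\theta\log_2L+O(1),$$
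where the constant does not depend on $L$.

Let $W_i(h)$ be the set of prices of expert $i$'s short moves with stakes in $[h,2h)$. Fix $i$, and count the pairs $(p,h)$ such that the grid point $p$ is an endpoint of one of these moves. Applying Lemma B.2 to the image of each block under $x_i$ shows that there are at least $L^2\log_4L$ such pairs.

For a given $h$, every such $p$ lies within $1/L$ of $W_i(h)$. The number of these grid points is at most
$$L^2\big(\operatorname{diam}W_i(h)+2/L\big)+1\le L^2\big(\operatorname{diam}W_i(h)+3/L\big).$$
Comparing the two counts gives
$$\tfrac12\log_2L\le\sum_{h\in H}\big(\operatorname{diam}W_i(h)+3/L\big).$$
Sum over $i$ and apply Lemma B.1 at each scale:
$$\tfrac m2\log_2L\le\big(2\theta\log_2L+O(1)\big)\big(5+3m/L\big).$$
Dividing by $\log_2L$ and letting $L\to\infty$ gives $\theta\ge m/20$. $\square$

*Proof of Proposition 5.3.* Let expert $1$ move upward from a belief $p_1$, with both endpoints of the move in $(0,\frac13)$. Let expert $2$ move downward from a belief $p_2$, with both endpoints in $(\frac23,1)$. Write $\sigma_i$, $\rho_i$ and $\lambda_i$ for the stake, price and length of expert $i$'s move. Under a belief $b$, the pair's expected gain is $\sigma_1(b-\rho_1)+\sigma_2(\rho_2-b)$. This is positive at both $b=p_1$ and $b=p_2$ provided that
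$$\sigma_2>3\sigma_1\lambda_1\quad\text{and}\quad\sigma_1>3\sigma_2\lambda_2.\tag{7}$$
It suffices to satisfy (7) with each $p_i$ a continuity point of $x_i$. The same two misreports then give both experts a positive expected gain at all nearby beliefs, whatever the remaining experts report.

**Case 1:** $x_1$ is continuous on $(0,\frac13)$ and $x_2$ is continuous on $(\frac23,1)$. By the intermediate value theorem, we can choose moves with $\sigma_1=\sigma_2$. Then (7) holds because $\lambda_1,\lambda_2<\frac13$.

**Case 2:** $x_1$ has a jump of size $J>0$ at some $r\in(0,\frac13)$. Stakes are bounded, and the continuity points of a monotone function are dense. So we can fix a move for expert $2$ that starts at a continuity point and has $3\sigma_2\lambda_2<J$. Now let expert $1$ move from a continuity point just below $r$ to a point just above $r$. Then $\sigma_1\ge J$, and $3\sigma_1\lambda_1<\sigma_2$ once $\lambda_1$ is small enough. So (7) holds.

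The case in which $x_2$ has a jump in $(\frac23,1)$ is symmetric. $\square$

**Remark B.3.** The rule in Theorem 4.4 has to depend on $m$, already for $n=2$. Given any strictly proper rule, let the moves $(0,\frac12)$ and $(\frac12,1)$ have stakes $\sigma_1,\sigma_2$ and prices $\rho_1<\rho_2$. If $k_1$ experts make the first move upward and $k_2$ experts make the second move downward, their gain is $k_1\sigma_1(b-\rho_1)+k_2\sigma_2(\rho_2-b)$. This is positive at both $b=0$ and $b=1$ when $k_1/k_2$ is close enough to $\sigma_2/\sigma_1$.
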